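\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,natbib,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\PP}[1]{\mathbb{P}\left(#1\right)}

\title{A First-Deviation Analysis for Bandit Learning in Matching Markets with Serial Dictatorship}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a matching market with bandit feedback, $N$ players learn their preferences over $K\ge N$ arms while competing for them. When all arms rank the players alike, \citet{wang2025} show that their decentralized multi-level successive selection algorithm has stable regret $O\big(\frac{N\log T}{\Delta^2}+\frac{K\log T}{\Delta}\big)$, where $T$ is the horizon and $\Delta$ is the minimum reward gap. Their proof is an induction over chains of players who displace one another. In this paper, we give a short proof that uses neither chains nor induction. We charge each unstable phase to the highest-ranked player who is off its stable arm, and that player has made an ordinary single-player mistake. This one count pays for exploration, blocking and communication, under both the elimination and the UCB subroutine. We also correct a constant. The printed leading coefficient $32$ is false for the printed confidence radius, and we prove the bound with $64$. With half that radius, and with communication through the observed matching, we obtain the printed inequality exactly.
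\end{abstract}

\section{Introduction}
Stable matching \citep{gale1962} describes the equilibrium of a two-sided market whose participants know what they want. On online platforms, one side (the players) often has to learn its preferences by being matched repeatedly with the other side (the arms). The cost of learning is measured by stable regret, the reward that a player loses relative to its stable partner \citep{liu2020}.

A basic case is serial dictatorship, in which all arms have one ranking of the players. For this case \citet{sankararaman2021} give an $\Omega\big(\frac{N\log T}{\Delta^2}+\frac{K\log T}{\Delta}\big)$ lower bound, and \citet{wang2025} reach this order with multi-level successive selection. Their Theorem~1 states that, with the elimination subroutine, the player of rank $i$ has regret
\begin{equation}\label{eq:WL}
R_i(T)\le \frac{32i\log T}{\Delta^2}+\sum_{k:\,g_{i,k}>0}\frac{32\log T}{g_{i,k}}+2NK+N+\frac{32i(N\log K+K)}{\Delta^2}\,,
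\end{equation}
where $g_{i,k}$ is the player's mean reward at its stable arm minus that at arm $k$. The hard part of their proof is multi-level blocking. A player can be pushed off its stable arm by a higher-ranked player, who may have been pushed off in turn, and these chains are counted by induction.

\subsection{Our Contributions}
We show that the chains need not be followed. If the players are not all on their stable arms, consider the first one, in rank order, who is not. Its stable arm is free and is the best free arm, so a single-player argument limits how often this happens. The resulting bound (Theorem~\ref{thm:main}) holds for every confidence radius $\sqrt{\alpha\log T/n}$ with $\alpha\ge2$ and includes the cost of communication. It relates to \eqref{eq:WL} as follows (Corollary~\ref{cor:main}).
\begin{itemize}
\item For the radius printed by \citet{wang2025}, which is $\alpha=8$, we obtain
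\[
R_i(T)\le \frac{64i\log T}{\Delta^2}+N+O\left(\frac{i(N\log K+K)}{\Delta^2}\right),
\]
even if players see only their own rewards and rejections. The sum over arms is not needed, but the constants in the first and last terms are larger than in \eqref{eq:WL}. An increase in the first is unavoidable, because \eqref{eq:WL} is false for this radius (Appendix~\ref{app:constant}). The value $64$ is also the one that their Lemma~4 gives for blocking.
\item For $\alpha=2$, the radius with which they define their bad event, we obtain \eqref{eq:WL} with all its constants. Here players communicate through the observed matching, as their model permits.
\end{itemize}
The proof is in Section~\ref{sec:proof}. Its only outside tools are the Chernoff bound and Ville's inequality.

\section{Related Work}
\citet{das2005} introduce bandit learning in matching markets, and \citet{liu2020} prove the first regret bounds. Table~\ref{tab:result} lists the later bounds closest to ours. To our knowledge, the proof of \citet{wang2025} is the only previous proof of their bound. The algorithm that we analyze is theirs.

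Several ideas in our argument have precedents. \citet[Section~4]{liu2021} trace a suboptimal pull, by induction, to a player who passed over its available stable arm. \citet{sankararaman2021} and \citet{maheshwari2022} also work down the hierarchy of players. \citet{xu2026} use the earliest deviation between two stable matchings to reduce the information constraints of the centralized problem to one constraint per player--arm pair; their guarantees are asymptotic. We apply the same choice to each phase of a decentralized algorithm.

Bounding regret by the number of unstable rounds, and summing inverse squared gaps as $\sum_s(s\Delta)^{-2}$, both go back to \citet{liu2020}; see also \citet{uba2026}. That sum is a key step for \citet{wang2025} as well. Lemma~\ref{lem:conc}(b) is a standard line-crossing bound \citep{ville1939,howard2020}, and adding slack to a confidence event is familiar from the analysis of UCB \citep[Chapter~8]{lattimore2020}. Sending bits through collisions follows \citet{boursier2019}.

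\begin{table}[htb]
\centering
\caption{Related upper bounds, omitting terms independent of $T$. The definition of $\Delta$ varies between papers; the last two rows use the same one.}\label{tab:result}
\begin{tabular}{lll}
\toprule
 & Regret bound & Market\\
\midrule
\citet{sankararaman2021} & $O(NK\log T/\Delta^2)$ & serial dictatorship\\
\citet{kong2023} & $O(K\log T/\Delta^2)$ & general\\
\citet{kong2024} & $O(N^2\log T/\Delta^2+K\log T/\Delta)$ & general\\
\citet{wang2025} & $O(N\log T/\Delta^2+K\log T/\Delta)$ & serial dictatorship\\
this paper & $O(N\log T/\Delta^2)$ & serial dictatorship\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
There are players $p_1,\dots,p_N$ and arms $[K]=\{1,\dots,K\}$, with $K\ge\max\{N,2\}$. The horizon is $T\ge2$, and $\log$ is the natural logarithm. Every arm prefers $p_i$ to $p_j$ when $i<j$. In each round, each player pulls an arm or skips, and each pulled arm accepts its highest-ranked applicant. If arm $k$ accepts $p_i$, then $p_i$ receives an independent draw from a $1$-subgaussian distribution with unknown mean $\mu_{i,k}$. An unmatched player receives $0$. As in \citet{wang2025}, players observe their own rewards and the resulting matching.

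We take $\mu_{i,k}\in(0,1]$. This normalization is implicit in \eqref{eq:WL}, which charges at most $1$ for a lost round. Each player's means are distinct, and
\[
\Delta=\min_i\min_{k\ne k'}|\mu_{i,k}-\mu_{i,k'}|\in(0,1)\,.
\]

The stable matching $m^\ast$ is unique: $m^\ast(j)$ is the best arm for $p_j$ outside $\{m^\ast(1),\dots,m^\ast(j-1)\}$. Write
\[
\cK_j=[K]\setminus\{m^\ast(1),\dots,m^\ast(j)\}\,,\qquad g_{j,k}=\mu_{j,m^\ast(j)}-\mu_{j,k}\,,
\]
so that $g_{j,k}\ge\Delta$ for $k\in\cK_j$. With $X_i(t)$ the reward of $p_i$ in round $t$, the stable regret is
\[
R_i(T)=T\mu_{i,m^\ast(i)}-\EE{\sum_{t=1}^TX_i(t)}.
\]
Let $D_i\le T$ be the number of rounds in which $p_i$ is not matched to $m^\ast(i)$. Since the means lie in $(0,1]$, we have $R_i(T)\le\EE{D_i}$.

\section{Algorithm}
In this section, we recall the algorithm of \citet{wang2025}, stated as Algorithm~\ref{alg:main}. After $N$ rounds in which the players learn their ranks, it runs in \emph{phases}. A phase is a communication block followed by $L=\lceil\log T\rceil$ \emph{play rounds}.

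\begin{algorithm}[htb]
\caption{Multi-level successive selection \citep{wang2025}}\label{alg:main}
\begin{algorithmic}[1]
\FOR{round $t=1,\dots,N$}
\STATE Players without a rank pull arm $1$ and the others pull arm $2$. The player accepted by arm $1$ learns that it is $p_t$.
\ENDFOR
\FOR{each phase}
\STATE Communication block: for $j=1,\dots,N$, player $p_j$ uses the subroutine to choose an arm $A_j$ from $\cP_j=[K]\setminus\{A_1,\dots,A_{j-1}\}$.
\STATE Play rounds: each $p_j$ pulls $A_j$ for $L$ rounds and records the rewards.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $N_{j,k}$ be the number of rewards that $p_j$ has recorded from arm $k$, and let $\hat\mu_{j,k}$ be their average. Define
\[
r(n)=\sqrt{\frac{\alpha\log T}{n}}\,,\qquad \UCB_{j,k}=\hat\mu_{j,k}+r(N_{j,k})\,,\qquad \LCB_{j,k}=\hat\mu_{j,k}-r(N_{j,k})\,,
\]
with $\UCB_{j,k}=\infty$ and $\LCB_{j,k}=-\infty$ when $N_{j,k}=0$. There are two subroutines, and both break ties by a fixed rule.
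\begin{itemize}
\item \textbf{Elimination.} An arm $k\in\cP_j$ \emph{survives} in the current phase if $\UCB_{j,k}\ge\LCB_{j,k'}$ for all $k'\in\cP_j$. Choose a survivor with the smallest $N_{j,k}$.
\item \textbf{UCB.} Choose an arm $k\in\cP_j$ with the largest $\UCB_{j,k}$.
\end{itemize}
The arms of a phase are thus determined by the records at its start, even if the horizon cuts the phase short.

\paragraph{The communication block.} We use only the two properties for which the block is designed.
\begin{enumerate}
\item[(C1)] The block tells each $p_j$ its set $\cP_j$, and it ends for all players together after at most $B$ rounds.
\item[(C2)] If $p_1,\dots,p_i$ all keep their arms from the previous phase, then $p_i$ is matched to its arm throughout the block.
\end{enumerate}
\citet{wang2025} communicate by collisions and charge $N\log K+K$ rounds per block, but their pseudocode leaves the timing open. Appendix~\ref{app:comm} gives a complete timetable that uses collisions only and has $B\le K+2N\lceil\log_2K\rceil$.

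If players use the observed matching, $B=N-1$ suffices. In round $s$ of the block, $p_1,\dots,p_s$ pull their new arms and the others pull their old ones (any arms, in the first phase). The first $s$ players are accepted, so $p_{s+1}$ sees $A_1,\dots,A_s$, which gives (C1). Property (C2) holds because $p_1,\dots,p_i$ then pull the same distinct arms throughout and outrank everyone else.

\section{Theoretical Analysis}
We now state the regret guarantee.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:main} with either subroutine, any $\alpha\ge2$, and any block satisfying (C1) and (C2). Then for every player $p_i$,
\[
R_i(T)\le\EE{D_i}\le\frac{8i(\alpha\log T+11)}{\Delta^2}\left(1+\frac{2B}{L}\right)+\frac{8iK}{\Delta^2}+N+B\,.
\]
\end{theorem}

The first fraction counts the play rounds in which one of $p_1,\dots,p_i$ is off its stable arm. The factor $1+2B/L$ adds the adjacent blocks, whose cost is bounded independently of $T$ because $L\ge\log T$. The remaining terms pay for failures of the confidence bounds, for learning the ranks, and for the first block.

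\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Fix $i$. For $k\in\cK_j$, call a phase a \emph{$(j,k)$-phase} if $p_1,\dots,p_{j-1}$ choose their stable arms and $p_j$ chooses $k$. Let $M_{j,k}$ be the number of such phases. In each of them,
\begin{equation}\label{eq:available}
\cP_j=\{m^\ast(j)\}\cup\cK_j\,.
\end{equation}
The first lemma is the only step that concerns the interaction between players.

\begin{lemma}[First deviation]\label{lem:first}
On every run, $D_i\le N+B+(L+2B)\sum_{j\le i}\sum_{k\in\cK_j}M_{j,k}$.
\end{lemma}
\begin{proof}
Call a phase \emph{unstable} if $A_j\ne m^\ast(j)$ for some $j\le i$. For the smallest such $j$ we have $A_j\in\cK_j$, and the phase is a $(j,A_j)$-phase. So the double sum is the number of unstable phases. By (C2), after the first $N$ rounds and the first block, $p_i$ can miss $m^\ast(i)$ only during an unstable phase or during the block that follows one. This is at most $L+2B$ rounds per unstable phase.
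\end{proof}

To bound $M_{j,k}$ we use two standard facts.

\begin{lemma}\label{lem:conc}
Let $S(n)$, $n\ge0$, be the partial sums of independent centered $1$-subgaussian variables, and let $\epsilon>0$. Then
\[
\text{\rm(a)}\quad\PP{S(n)\ge\epsilon n}\le e^{-n\epsilon^2/2}\,,\qquad\qquad
\text{\rm(b)}\quad\EE{\sup_{n\ge0}\,(S(n)-\epsilon n)}\le\frac1{2\epsilon}\,.
\]
\end{lemma}
\begin{proof}
Part (a) is the Chernoff bound \citep[Corollary~5.5]{lattimore2020}. The inequality of \citet{ville1939} says that a nonnegative supermartingale started at $1$ ever exceeds $y$ with probability at most $1/y$. Applied to $e^{2\epsilon(S(n)-\epsilon n)}$, it shows that the supremum in (b) exceeds $x$ with probability at most $e^{-2\epsilon x}$. Integrate over $x>0$.
\end{proof}

We may draw the sequence of recorded rewards of each pair $(j,k)$ in advance. Let $S_{j,k}(n)$ be the sum of its first $n$ terms, minus $n\mu_{j,k}$. Put $\theta_j=\mu_{j,m^\ast(j)}-\Delta/2$, and let $\cF$ be the event that at some time, for some $j\le i$,
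\[
\UCB_{j,m^\ast(j)}<\theta_j\qquad\text{or}\qquad\LCB_{j,k}>\theta_j\ \text{ for some }k\in\cK_j\,.
\]
For a given pair with $n$ samples, this requires a one-sided estimation error larger than $r(n)+\Delta/2$. By Lemma~\ref{lem:conc}(a) and $\alpha\ge2$,
\begin{equation}\label{eq:fail}
\PP{\cF}\le iK\sum_{n\ge1}T^{-\alpha/2}e^{-n\Delta^2/8}\le\frac{8iK}{T\Delta^2}\,.
\end{equation}

\begin{lemma}\label{lem:count}
Let $c=\frac{24}{5}(\alpha\log T+11)$. For $j\le i$ and $k\in\cK_j$, we have $\EE{LM_{j,k}\mathbf{1}\{\neg\cF\}}\le c/g_{j,k}^2+L$.
\end{lemma}
\begin{proof}
Drop the index $j$, and write $m=m^\ast(j)$, $g=g_{j,k}$, $\epsilon=g/24$ and $h=g-2\epsilon$. Define
\[
W=\sup_{n\ge0}\,(S_k(n)-\epsilon n)\ge0\,,\qquad W'=\sup_{n\ge0}\,(-S_m(n)-\epsilon n)\ge0\,.
\]
Assume that $\cF$ does not occur, and consider a $(j,k)$-phase that starts with $n\ge1$ samples of arm $k$.

Under elimination, $m$ survives by \eqref{eq:available} and the definition of $\cF$. Since $k$ is chosen, $m$ has $n'\ge n$ samples and $\LCB_m\le\UCB_k$. Hence
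\[
g\le r(n)+r(n')+\frac{S_k(n)}{n}-\frac{S_m(n')}{n'}\le2r(n)+2\epsilon+\frac{W+W'}{n}\,.
\]
Under UCB, we have $\UCB_k\ge\UCB_m\ge\theta\ge\mu_k+g/2$, so $g/2\le r(n)+\epsilon+W/n$.

Thus $h\le2r(n)+V/n$, where $V=W+W'$ for elimination and $V=2W$ for UCB. Since $2r(n)\le h/2+2r(n)^2/h$, it follows that
\[
n\le\frac{4\alpha\log T}{h^2}+\frac{2V}{h}\,,
\]
which also holds if $n=0$. The last $(j,k)$-phase, if there is one, starts with $n\ge L(M_{j,k}-1)$. Lemma~\ref{lem:conc}(b) gives $\EE{V}\le1/\epsilon$, and therefore
\[
\EE{LM_{j,k}\mathbf{1}\{\neg\cF\}}\le\frac{4\alpha\log T}{h^2}+\frac{2}{\epsilon h}+L=\frac{576}{121}\cdot\frac{\alpha\log T+11}{g^2}+L\le\frac{c}{g^2}+L\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $j\le i$ with $q=|\cK_j|\ge1$. The $s$-th smallest of the gaps $g_{j,k}$, $k\in\cK_j$, is at least $s\Delta$. In particular $q\Delta\le1$, and since $2L\le c$ we get $qL\le c/(2q\Delta^2)$. By convexity, $\sum_{s=1}^qs^{-2}\le1+\int_{3/2}^{q+1/2}x^{-2}\,dx\le\frac53-\frac1{2q}$. Hence
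\[
\sum_{k\in\cK_j}\left(\frac{c}{g_{j,k}^2}+L\right)\le\frac{c}{\Delta^2}\left(\sum_{s=1}^q\frac1{s^2}+\frac1{2q}\right)\le\frac{5c}{3\Delta^2}=\frac{8(\alpha\log T+11)}{\Delta^2}\,.
\]
Use $D_i\le T$ on $\cF$, and Lemmas~\ref{lem:first} and~\ref{lem:count} on its complement:
\[
\EE{D_i}\le T\,\PP{\cF}+N+B+\left(1+\frac{2B}{L}\right)\frac{8i(\alpha\log T+11)}{\Delta^2}\,.
\]
The theorem follows from \eqref{eq:fail}.
\end{proof}

The two bounds announced in the introduction follow by substitution.

\begin{corollary}\label{cor:main}
The following hold for either subroutine.
\begin{enumerate}
\item[(a)] If $\alpha=8$, then $R_i(T)\le\dfrac{64i\log T}{\Delta^2}+N+\dfrac{i(305B+52K)}{\Delta^2}$. One can take $B=O(N\log K+K)$ using collisions only.
\item[(b)] If $\alpha=2$ and the block with $B=N-1$ is used, then \eqref{eq:WL} holds.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), use $(8\log T+11)/L\le19$, $88\le44K$ and $\Delta\le1$ in Theorem~\ref{thm:main}.

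For (b), first suppose $\log T\le5.5$. Then $2\le T\le244$, so $R_i(T)\le T\le64\log T$. The first two terms of \eqref{eq:WL} total at least $64\log T$, because the sum is nonempty when $i=1$. Now suppose $\log T>5.5$. Then $8(2\log T+11)\le32\log T$, and Theorem~\ref{thm:main} gives
\[
R_i(T)\le\frac{32i\log T}{\Delta^2}+\frac{32i\,(2N-2+K/4)}{\Delta^2}+2N\,.
\]
The minimum of $x\log x-\frac54x$ is $-e^{1/4}>-2$, so $2N-2\le N\log N+\frac34N\le N\log K+\frac34K$. This gives \eqref{eq:WL}.
\end{proof}

\section{Discussion}
\paragraph{Comparison with the original proof.} \citet{wang2025} divide the losses of $p_i$ according to whether it is blocked. They identify the limiting matching by one induction (their Lemma~2), count blocked rounds by another (their Lemma~4), count communication separately (their Lemma~5), and repeat the blocking analysis for UCB. Lemma~\ref{lem:first} replaces all of these steps, since it never asks who took the arm of $p_i$. The variables $W$ and $W'$ serve only to keep the constants small. For $\alpha=8$, the usual event that all confidence intervals are valid gives $g\le4r(n)$ in Lemma~\ref{lem:count} directly, and hence the same order of regret.

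\paragraph{The sum over arms.} Omitting the term $K\log T/\Delta$ does not conflict with the lower bound, because $(K-1)\Delta\le1$ implies $K/\Delta\le2/\Delta^2$. The proof can also retain a sum like the one in \eqref{eq:WL}. A play round of an $(i,k)$-phase costs $p_i$ only $g_{i,k}$, so by Lemma~\ref{lem:count} these rounds contribute at most $\sum_{k\in\cK_i}(c/g_{i,k}+Lg_{i,k})$ outside $\cF$.

\paragraph{Limitations.} Identity \eqref{eq:available} depends on the common ranking, so the proof does not cover general markets. The inverse-square sum uses the fact that $\Delta$ separates every two means of a player, as it does in \citet{wang2025}. We have not determined the best leading constant.

\section{Conclusion}
Under serial dictatorship, the first player to leave the stable matching has passed over its best available arm. Counting these events gives the regret guarantee of multi-level successive selection, including the cost of communication, from a single-player estimate.

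\appendix

\section{Communication by Collisions}\label{app:comm}
We give a timetable for the wake-up sweep and the pairwise binary messages of \citet{wang2025}. Players observe only their own rejections and may skip rounds, as in that paper's sending routine. Assume $N\ge2$, since otherwise no block is needed. Let $A_1^-,\dots,A_N^-$ be the distinct arms of the previous phase, with $A_j^-=j$ initially. Player $p_j$ knows $A_1^-,\dots,A_j^-$.

\paragraph{Wake-up ($K$ rounds).} Each $p_j$ runs the subroutine on $[K]\setminus\{A_1^-,\dots,A_{j-1}^-\}$. If the output differs from $A_j^-$, it sweeps through arms $1,\dots,K$. Otherwise it keeps pulling $A_j^-$. A player is \emph{awake} if it swept or was rejected. If $p_u$ is the highest-ranked sweeper, then $p_u$ is the first player whose arm changes, and exactly $p_u,\dots,p_N$ are awake. If nobody sweeps, no arm changes and nobody is awake. A sleeping player therefore knows that its own arm and those of all higher-ranked players are unchanged. It pulls its arm until the block ends and is never rejected, which gives (C2).

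\paragraph{Messages.} There are slots numbered $3,\dots,2N-1$, each of $\lceil\log_2K\rceil$ rounds. For $j<j'$, player $p_j$ sends the bits of $(A_j-A_j^-)\bmod K$ to $p_{j'}$ in slot $j+j'$. It pulls $A_j^-$ for a $0$ and skips for a $1$, so a sleeping sender automatically sends the correct message, zero. The receiver, if awake, pulls $A_j^-$ and reads a rejection as $0$ and an acceptance as $1$. Awake players skip the slots in which they have no partner.

The pairs in one slot are disjoint and use distinct arms, and sleeping players occupy only their own arms. Hence every message is read correctly. Player $p_j$ has heard from all higher-ranked players by slot $2j-1$ and first sends in slot $2j+1$, so it can choose $A_j$ in time. This gives (C1) with $B=K+(2N-3)\lceil\log_2K\rceil$.

\section{The Printed Leading Constant}\label{app:constant}
This appendix is not used in the upper bound. It explains why Corollary~\ref{cor:main}(a) cannot have the coefficient $32$.

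\begin{proposition}
For elimination with $\alpha=8$, and any block satisfying (C1) with $B$ independent of $T$, there is a market in which \eqref{eq:WL} fails for all large $T$.
\end{proposition}
\begin{proof}
Take $N=K=12$, noiseless rewards, $\gamma=10^{-4}$ and $0<\Delta<\gamma/2$. For $j\le10$, set
\[
\mu_{j,j}=\tfrac12\,,\qquad\mu_{j,11}=\tfrac12-\Delta\,,\qquad\mu_{j,12}=\tfrac12-2\Delta\,,\qquad\mu_{j,j-1}=1\ \text{ if }j\ge2\,.
\]
Set $\mu_{11,11}=\mu_{12,12}=1$ and $\mu_{11,12}=\frac12$, and let $\mu_{j,k}=k\gamma$ in all other cases. The minimum gap is $\Delta$, and $m^\ast(j)=j$.

Without noise, the best available arm always survives. An arm that is worse by at least $g$ can therefore be chosen only while its sample count $n$ satisfies $g\le2r(n)$, that is, $n\le32\log T/g^2$. For each player and arm, this happens in at most $32/g^2+1$ phases. Taking $g=\Delta$ shows that the number of phases that differ from $m^\ast$ is bounded independently of $T$. Call a phase \emph{regular} if every player's arm is less than $\gamma$ worse than its best available arm. Taking $g=\gamma$ shows that at most $C=144(32/\gamma^2+1)$ phases are not regular.

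Suppose that in a regular phase the first player off its stable arm is $p_j$, with $j\le10$. It must take arm $11$ or $12$. Then $p_{j+1},\dots,p_{10}$ take arms $j,\dots,9$, player $p_{11}$ takes the other of arms $11$ and $12$, and $p_{12}$ is left with arm $10$. So regular phases have two properties.
\begin{enumerate}
\item[(i)] At most one of $p_1,\dots,p_{10}$ takes arm $11$ or $12$. If one does, $p_{12}$ loses at least $0.99$ per play round.
\item[(ii)] If $p_j$ takes arm $j$, where $j\le10$, then $\cP_j=\{j,\dots,12\}$.
\end{enumerate}

Fix $j\le10$ and $k\in\{11,12\}$. Put $g=(k-10)\Delta$, and let $u$ be the number of phases in which $p_j$ chooses $k$. As $T$ grows, $u$ stays bounded, while the number of phases in which $p_j$ chooses $j$ tends to infinity. So for large $T$, player $p_j$ chooses $j$ in some regular phase that starts with $N_{j,j}=vL$, where $u<v\le u+C+1$. By (ii), arm $k$ is then available. It has fewer samples than arm $j$, so it does not survive. If arm $j$ eliminates it, then $g>2r(vL)$. Otherwise $k=12$ is eliminated by arm $11$, and $g/2=\Delta>r(N_{j,12})\ge r(vL)$. In both cases $vL>32\log T/g^2$.

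Discard the irregular phases and the last phase. Each of the $20$ pairs $(j,k)$ still accounts for at least $32\log T/g^2-2(C+1)L$ play rounds, and by (i) these sets of rounds are disjoint. Player $p_{12}$ never has negative regret in a round, since its stable arm is its best arm. Therefore
\[
\liminf_{T\to\infty}\frac{R_{12}(T)}{\log T}\ge0.99\cdot\frac{10\,(32+8)}{\Delta^2}-40(C+1)=\frac{396}{\Delta^2}-40(C+1)\,.
\]
The right side of \eqref{eq:WL}, divided by $\log T$, tends to at most $384/\Delta^2+356$. Since $C$ does not depend on $\Delta$, this is smaller once $\Delta$ is small enough.
\end{proof}

\end{document}
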